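# How Many Reads per Cell Does Semi-soft Clustering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-soft clustering describes a tissue as pure cells of $K$ types, together with transitional cells that mix their expression profiles. We ask how deeply each cell must be sequenced for the types to be recovered. We assume multinomial reads, linearly independent profiles, and that pure cells carry at least a fixed share $\gamma\in(0,1)$ of each type. The transitional cells are otherwise arbitrary, and no marker genes are assumed. With unlimited cells and $N$ reads per cell, the worst-case ambiguity in the profiles is $(1+o(1))\operatorname{arccosh}^2(\gamma^{-1/2})/N^2$ as $N\to\infty$, uniformly in the numbers of types and genes. Thus no finite depth guarantees exact identification, yet for $\gamma=1/2$ twelve reads determine every profile to within one percent. For each fixed odd $N\ge 2\lceil\gamma^{-2}\rceil+3$, a moment algorithm attains this accuracy to leading order, up to an arbitrarily small slack. Its time and sample size are polynomial in the number of genes, the condition number, and the inverses of the slack and of the smallest pure proportion. Finally, for bounded condition number and a number of cells $n$ above a polynomial threshold, the minimax error is of order $N^{-1/2}\min(N,\log n)^{-3/2}$, provided that pure proportions as small as $\gamma(1-\gamma)/K$ are allowed.

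## 1 Introduction

A developing tissue contains cells that have settled into a type and cells that are between types. Zhu, Lei, Devlin and Roeder (2018) model both, and their algorithm SOUP locates the pure cells first and then reads off the memberships of the rest. Its theory starts from the expected similarity between every pair of cells. That matrix is never observed. A cell contributes finitely many reads, and sequencing other cells does not make its own measurement less noisy.

It is therefore natural to ask what a large number of shallowly sequenced cells can reveal. When every cell is pure, three reads per cell identify linearly independent profiles exactly (Anandkumar, Hsu & Kakade, 2012). Transitional cells make the problem harder, because a cloud of nearly pure cells can imitate a pure type in a slightly different position. On the other hand, SOUP is designed for data in which pure cells are plentiful: its default is to treat half of the cells as pure. We show that this feature alone makes the required depth independent of the numbers of types and genes.

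We first determine, with its leading constant, the ambiguity that remains at depth $N$. We then give an algorithm, BROTH (Barycentric Recovery Of Types from Higher moments), that reaches this limit in polynomial time at every fixed depth above a threshold determined by the share of pure cells. It works even when the reads are too few to classify any individual cell. Last, we find the minimax rate in the depth and the number of cells jointly, for well-conditioned profiles and sufficiently many cells. Proofs are in the Supporting Information.

## 2 Method

### 2.1 Background

Let $C=(c_1,\dots,c_K)\in\mathbb R^{p\times K}$, $K\ge2$, have linearly independent probability vectors as columns. Each of $n$ independent cells draws a membership vector $\theta$ from an unknown law $G$ on the probability simplex. It then yields $N\ge2$ reads $g_1,\dots,g_N\in\{1,\dots,p\}$, drawn independently from its profile $x=C\theta$. This is the Poisson model of Zhu et al., conditioned on a common library size. It is also a topic model, with cells as documents.

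Write $e_k$ for a standard basis vector. Let $\pi_k=\mathbb E\theta_k$ be the abundance of type $k$, and $\epsilon_k=G\{e_k\}$ its proportion of pure cells. For $0<\gamma<1$, the class $\mathcal M(\gamma)$ consists of the models with

$$\epsilon_k\ge\gamma\pi_k>0\quad\text{for all }k. \tag{1}$$

We call $\epsilon_k/\pi_k$ the *pure share* of type $k$. The abundance-weighted average of these shares is the overall pure proportion, which is the quantity that the parameter $\gamma$ of SOUP represents. Condition (1) permits arbitrarily rare types. The subclass $\mathcal M(\gamma,\epsilon,\kappa)$ also requires $\min_k\epsilon_k\ge\epsilon$ and $\|v\|_1\le\kappa\|Cv\|_1$ for all $v$. Throughout,

$$a=\operatorname{arccosh}(\gamma^{-1/2}),\qquad \nu_m=\sinh^2(a/m).$$

Let $\|\cdot\|$ denote the largest $\ell_1$ norm of a column, and let $\Pi$ range over permutation matrices. We measure error by

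$$\operatorname{err}(\hat C,C)=\min_\Pi\tfrac12\|\hat C\Pi-C\|,$$

the worst total variation error over the types. When $C'=CB$, we also use $d(C',C)=\min_\Pi\frac12\|B\Pi-I\|$. This bounds $\operatorname{err}(C',C)$, and it bounds the total variation distance between the memberships that the two models assign to the same profile.

The identifiability theorem for SOUP, taken from Bing et al. (2017), assumes that the similarity matrix is known. Results for a constant number of reads are available under other assumptions. Arora, Ge & Moitra (2012) require an anchor word for each topic, which here means a gene expressed in only that type. Anandkumar, Foster et al. (2012) require $G$ to be Dirichlet, as do Do et al. (2025). Li et al. (2015) learn an arbitrary law of profiles to transportation distance $\varepsilon$, with depth of order $K^{11}/\varepsilon^{10}$ up to logarithms and $(K/\varepsilon)^{O(K)}$ cells.

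The closest algorithms are those for a latent simplex with many points near each vertex (Bhattacharyya & Kannan, 2020; Bhattacharyya, Kannan & Kumar, 2023). They tolerate adversarial noise, but need the noise level divided by $\sqrt\epsilon$ to be smaller than the simplex by a power of $K$. Their signal-to-noise ratio must therefore grow with $K$. We use the sampling model to remove that requirement. To our knowledge, no earlier result recovers the profiles at a depth independent of $K$ from an assumption such as (1), even with unlimited computation.

Several of our tools are borrowed. Chebyshev bounds for moment problems are classical (Karlin & Studden, 1966). Optimization over squared-polynomial densities is due to Lasserre (2011), and de Klerk & Laurent (2020) link its rate to orthogonal polynomials. We also use the design iteration of Wynn (1970) and Khachiyan (1996), and the deflation and random probing of the latent simplex papers. Finally, Carpentier et al. (2021) found the rate $(\log n)^{-3/2}$ for the smallest of $n$ Gaussian means when a fixed fraction of them attain it. Section 3 adapts their tests and their moment matching.

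### 2.2 BROTH

Put $L(f)=\mathbb Ef(x)$. Since $\mathbb P(g_1=i_1,\dots,g_N=i_N)=L(x_{i_1}\cdots x_{i_N})$, knowing the law of a cell is the same as knowing $L$ on polynomials of degree at most $N$.

Regard $\theta_k$ as a barycentric coordinate on $\mathcal S=\operatorname{conv}(c_1,\dots,c_K)$. For every $\phi\ge0$ on $\mathcal S$, condition (1) gives

$$L(\theta_k^2\phi)\ \ge\ \epsilon_k\,\phi(c_k)\ \ge\ \gamma\,\phi(c_k)\,L(\theta_k^2). \tag{2}$$

In words, after weighting by $\theta_k^2$, the pure cells of type $k$ make up at least a fraction $\gamma$ of the population, however many types there are. This observation underlies all of our upper bounds.

**Theorem 1 (Identifiability from $N$ reads).** *Let $p\ge K\ge2$ and $0<\gamma<1$.*

*(a) For every $N\ge2$, two models in $\mathcal M(\gamma)$ give the same law of reads and have $\operatorname{err}(C',C)=\tanh^2(a/N)$ and $d(C',C)\ge\min(\nu_N,1)$.*

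*(b) Let $N\ge4$ be even, with $\nu_{N-2}<1/3$. Any two models in $\mathcal M(\gamma)$ with the same law of reads satisfy*

$$\operatorname{err}(C',C)\le d(C',C)\le\nu_{N-2}+14\nu_{N-2}^2 .$$

*Hence, in either loss, the largest distance between indistinguishable models is $(1+o(1))a^2/N^2$ as $N\to\infty$, uniformly in $K$ and $p$.*

For $\gamma=1/2$ and $N=12$, the bound in (b) is below $0.0087$.

The theorem does not say how to find the profiles. BROTH does so from $L$, after projecting onto the $K-1$ leading principal directions. Let $N$ be odd and $s=\lceil\gamma^{-2}\rceil$. For an affine function $u$, write $u_k=u(c_k)$.

**Reweight the cells.** SOUP examines the extreme neighbors of a cell. We replace them by a polynomial weight, whose effect can be estimated from few reads. Define

$$\lambda(u)=\max_{\deg f\le (N-1)/2}\frac{L(uf^2)}{L(f^2)},\qquad \mu(u)=\frac{L(xf_*^2)}{L(f_*^2)}, \tag{3}$$

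where $f$ ranges over polynomials with $L(f^2)>0$ and $f_*$ is a maximizer. This is a generalized eigenvalue problem. The point $\mu(u)$ is a weighted mean of profiles, so it lies in $\mathcal S$. It is close to $c_k$ when $u_k$ dominates the other values of $u$.

**Test for purity.** On the $K$-dimensional space of affine functions $h$, let $\lambda_2(u)$ be the second largest eigenvalue of the form $L(u^{2s}h^2)$ relative to $L(h^2)$. We accept $u$ when

$$\lambda(u)>0\quad\text{and}\quad\lambda_2(u)\le\tfrac\gamma2\,\lambda(u)^{2s}. \tag{4}$$

If two types are both extreme for $u$, their pure cells produce two large eigenvalues, and $u$ is rejected.

**Find a new type.** We draw $u$ at random among the affine functions that vanish at the points found so far. Its covariance comes from an approximately D-optimal design, which keeps differences in abundance from hiding the remaining types. The complete algorithm is in Section S1.

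**Theorem 2 (BROTH clustering).** *Let $N\ge2\lceil\gamma^{-2}\rceil+3$ be odd, let $\eta=\tanh^2(a/(N-2))$, and let $0<\delta<1/2$. Suppose that the model lies in $\mathcal M((1+\delta)\gamma,\epsilon,\kappa)$ and that*

$$n\ge\big(p\kappa/(\epsilon\delta)\big)^{cN},$$

*where $c$ is an absolute constant. Given $K,\gamma,\epsilon,\kappa,\delta$, BROTH uses $n\,p^{O(N)}$ operations and, with probability at least $0.9$, returns $\hat C$ with*

$$\operatorname{err}(\hat C,C)\le\eta+7\eta^2+\delta.$$

Operations are counted in real arithmetic, with exact eigendecompositions and Gaussian draws. The leading term is $a^2/N^2$, while Theorem 1(a) shows that no method can guarantee an error below $\frac12\tanh^2(a/N)$ on $\mathcal M(\gamma)$. The theorem needs no balance among the types, and no diagonal dominance of $C^TC$.

**Additive noise.** The algorithm uses the data only through moments. It therefore also applies to the additive model of SOUP with Gaussian noise of any known level, where $N$ becomes a tuning parameter.

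**Corollary 1.** *Let $X_i=C\theta_i+\sigma\xi_i$, with independent standard Gaussian $\xi_i$ and known $\sigma$. Let the columns of $C$ be any vectors in the Euclidean unit ball, with $\sigma_{\min}(C)\ge s_0>0$ for a known $s_0$. Take $G,N,\delta$ as in Theorem 2. If $n\ge(pN(1+\sigma)/(\epsilon s_0\delta))^{cN}$, then $n\,p^{O(N)}$ operations recover every $c_k$ to Euclidean error $2(\eta+7\eta^2)+\delta$, up to relabeling, with probability at least $0.9$.*

## 3 Performance Evaluation

Theorem 1 describes unlimited cells. In most experiments the depth exceeds $\log n$, and then the number of cells also limits accuracy. Put

$$R_{n,N}=\frac1{\sqrt N\,\min(N,\log n)^{3/2}}.$$

**Theorem 3 (Depth and number of cells).** *Fix $0<\gamma<1$ and $\kappa\ge3$. There is a constant $A=A(\gamma,\kappa)$ such that the following hold for all $p\ge K\ge2$ and $N\ge2$.*

*(a) If $n\ge A\,p^2\epsilon^{-4}\log^2(N/\epsilon)$, some estimator has error at most $AR_{n,N}$ with probability at least $0.9$, for every model in $\mathcal M(\gamma,\epsilon,\kappa)$.*

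*(b) If $n\ge3$ and $\epsilon\le\gamma(1-\gamma)/K$, every estimator has error at least $R_{n,N}/A$ with probability at least $1/4$, for some model in $\mathcal M(\gamma,\epsilon,\kappa)$.*

With anchor words, the error decreases as $(nN)^{-1/2}$, up to logarithms and dimension factors (Bing, Bunea & Wegkamp, 2020), so cells and reads are interchangeable. With pure cells alone they are not. Beyond a polynomial number of cells, more cells improve the worst-case error only logarithmically, whereas more depth improves it polynomially. Part (b) also shows that error $O(N^{-2})$ requires $e^{\Omega(N)}$ cells. Some exponential dependence on $N$ in Theorem 2 is thus unavoidable.

## 4 Discussion

The proportion of pure cells enters SOUP as a tuning parameter. Measured type by type, it is also the quantity that sets the necessary depth. For fixed $\gamma$ and small $\varepsilon$, accuracy $\varepsilon$ needs on the order of $\varepsilon^{-1/2}$ reads per cell, and that many suffice in polynomial time for each fixed $\varepsilon$.

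These are worst-case results about the profiles. A few reads cannot determine the membership of an individual cell, and marker genes or a parametric law for the transitional cells can give faster rates. The sample size in Theorem 2 is far from practical, and we have not run BROTH on data. The estimator in Theorem 3(a) uses exhaustive search. Finally, for small $\gamma$, Theorem 1 is informative at depth of order $\log(1/\gamma)$, whereas our algorithm needs depth of order $\gamma^{-2}$. We do not know whether that gap can be closed.

# Supporting Information

## S1 Details of BROTH

Both algorithms take the moments of a law on a full-dimensional simplex in $\mathbb R^{K-1}$. Section S2.3 constructs this input from data.

**Algorithm 1 (findDirection).** *Input:* $L$ and the points found so far.

1. Let $y=(y_1,\dots,y_r)^T$ be a basis of the affine functions that vanish at these points. Set $D\leftarrow L(yy^T)$.
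2. Put $q=y^TD^{-1}y$, and maximize $L(qh^2)$ over affine $h$ with $L(h^2)=1$. If the maximum exceeds $2r$, set
$$D\leftarrow\Big(1-\frac1{4r}\Big)D+\frac1{4r}L(h^2yy^T)$$
and repeat this step.
3. Draw $z\sim\mathcal N(0,D^{-1})$ until $u=z^Ty$ passes test (4). Return $u$.

**Algorithm 2 (BROTH).** *Input:* $L$.

1. Starting from the empty list, repeat $K$ times: obtain $u$ from Algorithm 1 and append $\mu(u)$. Call the points $\hat c_1,\dots,\hat c_K$.
2. Repeat twice: compute the affine functions $u^{(k)}$ with $u^{(k)}(\hat c_j)=1_{j=k}$, then replace every $\hat c_k$ by $\mu(u^{(k)})$.

## S2 Theorems and proofs

The Chebyshev polynomial $T_m$ satisfies $|T_m|\le1$ on $[-1,1]$ and $T_m(\cosh t)=\cosh mt$. Note that $\cosh^2a=1/\gamma$ and $\cosh2a=2/\gamma-1$.

### S2.1 Identifiability

**Lemma S1 (Matching moments).** *For every $m\ge1$ there are probability measures $F$ on $[0,1]$ and $F'$ on $[0,1+\nu_m]$ with equal moments up to order $m$, such that $F\{1\}\ge\gamma$ and $F'\{1+\nu_m\}=\gamma$.*

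*Proof.* Let $z=1+\nu_m$ and $t_j=\cos^2(j\pi/2m)$ for $0\le j\le m$. Lagrange interpolation gives $f(z)=\sum_j\ell_jf(t_j)$ for $\deg f\le m$, where

$$\ell_j=\prod_{i\ne j}\frac{z-t_i}{t_j-t_i}.$$

The sign of $\ell_j$ is $(-1)^j$, and $\ell_0\ge1$. Taking $f=1$ and $f(t)=T_m(2t-1)$ gives $\sum\ell_j=1$ and $\sum|\ell_j|=\cosh2a$. Hence $\sum_{j\text{ even}}\ell_j=1/\gamma$. Set

$$F=\gamma\sum_{j\text{ even}}\ell_j\delta_{t_j},\qquad F'=\gamma\Big(\delta_z+\sum_{j\text{ odd}}|\ell_j|\delta_{t_j}\Big).\qquad\square$$

Both lower bounds use the following *segment model*. With probability $w=(1-\gamma)/K$, draw the profile from a law on the segment $[c_2,c_1]$ that has mass at least $\gamma$ at $c_1$. Otherwise draw a pure cell of a uniform type in $\{2,\dots,K\}$.

Type 1 has pure proportion at least $\gamma w$ and abundance at most $w$. Every other type has pure proportion at least $1/K$, and its transitional cells contribute abundance at most $w$, so its pure share is at least $1/(2-\gamma)\ge\gamma$. Thus the model satisfies (1), with all $\epsilon_k\ge\gamma(1-\gamma)/K$.

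*Proof of Theorem 1(a).* Let $\nu=\nu_N$ and $c'_k=e_k$ for all $k$. Let $c_1=(e_1+\nu e_2)/(1+\nu)$, and $c_k=e_k$ for $k\ge2$. Form two segment models by drawing $tc_1+(1-t)c_2$ with $t\sim F$ or $t\sim F'$, where $m=N$. The value $t=1+\nu$ gives $c_1'$, so the second is a segment model for $C'$. The moments up to order $N$ agree.

With the given labels, the two losses are $\nu/(1+\nu)=\tanh^2(a/N)$ and $\nu$. Any other labeling moves some index $k\ge2$ and has loss at least one. $\square$

*Proof of Theorem 1(b).* Write $N=2m+2$ and $\nu=\nu_{N-2}$. Since $\mathbb E\theta\theta^T$ is positive definite, the range of $L(xx^T)$ is the column space of both $C$ and $C'$. So $C'=CB$, where $B$ is invertible with column sums one. The barycentric coordinates $\theta_j$ and $\theta_k'$ of the two models are linear functions on this common space.

For $S\subseteq\{1,\dots,K\}$, put $u=\sum_{j\in S}\theta_j$ and $\phi=T_m(2u-1)^2$. The polynomial $\theta_k'^2\phi$ has degree at most $N$, so it has the same expectation in both models. In the first model $\phi\le1$, and in the second we apply (2). This gives

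$$\gamma\,\phi(c_k')\,L(\theta_k'^2)\le L(\theta_k'^2\phi)\le L(\theta_k'^2).$$

Therefore $|2u(c_k')-1|\le\cosh(a/m)$, that is,

$$-\nu\le\sum_{j\in S}B_{jk}\le1+\nu. \tag{S1}$$

By symmetry, (S1) also holds for $B'=B^{-1}$. In particular, $\|B'\|\le1+2\nu$.

For each $k$, we have

$$1+\nu=\sum_j(B_{kj}+\nu)B'_{jk}\le\Big(\max_jB_{kj}+\nu\Big)(1+\nu).$$

So every row of $B$ has an entry of at least $1-\nu$. By (S1) and $\nu<1/3$, no column has two such entries. After relabeling, $B_{kk}\ge1-\nu$ for all $k$.

Put $E=B-I$. Its columns sum to zero, and by (S1) their positive parts sum to at most $2\nu$. Hence $\|E\|\le4\nu$. Now $B'=I-E+E^2B'$, and the columns of $E^2B'$ also sum to zero. For any $S$ not containing $k$,

$$\sum_{j\in S}E_{jk}\le-\sum_{j\in S}B'_{jk}+\tfrac12\|E^2B'\|\le\nu+8\nu^2(1+2\nu)\le\nu+14\nu^2.$$

The negative off-diagonal entries of column $k$ total at most $\nu$ in absolute value. Since $\frac12\|Ee_k\|_1$ is the larger of the positive and negative off-diagonal totals, the bound follows. For odd $N$, the final assertion of the theorem follows by discarding one read. $\square$

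### S2.2 BROTH with exact moments

In this subsection, $c_1,\dots,c_K$ are affinely independent points of $\mathbb R^{K-1}$. We assume (1) and $\min_k\epsilon_k\ge\epsilon$, and take $N,\eta$ as in Theorem 2.

Since $s\ge\cosh^4a\ge1+2a^2+\frac32a^4$, we have $(2s+1)^2\ge s(8+8a^2+6a^4)\ge21sa^2$. As $\eta\le a^2/(2s+1)^2$ and $s\ge2$, it follows that

$$21s\eta\le1,\qquad \eta\le1/42. \tag{S2}$$

For affine $h$, the pure cells and Jensen's inequality give

$$\gamma\sum_k\pi_kh_k^2\le L(h^2)\le\sum_k\pi_kh_k^2. \tag{S3}$$

Say that $u$ is *$\beta$-dominated by $k$*, where $\beta<1$, if $u_k>0$ and $|u_l|\le\beta u_k$ for all $l\ne k$.

**Lemma S2 (Reweighting).** *If $u$ is $\beta$-dominated by $k$, then*

$$\lambda(u)\ge\big(1-(1+\beta)\eta\big)u_k,\qquad 1-\theta_k(\mu(u))\le\frac{1+\beta}{1-\beta}\,\eta.$$

*Proof.* Write $N=2m+3$ and $\lambda=\lambda(\theta_k)\in(0,1]$. By definition, $L((\lambda-\theta_k)f^2)\ge0$ whenever $\deg f\le m+1$.

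There is a polynomial $W$ of degree $m$ with $1-T_{2m+1}(t)=(1-t)W(t)^2$, namely $W(\cos\varphi)=\sin((m+\frac12)\varphi)/\sin(\varphi/2)$. Take $t=2\theta_k/\lambda-1$ and $f=\theta_kW(t)$. Then

$$L\big(\theta_k^2(1+T_{2m+1}(t))\big)\le2L(\theta_k^2).$$

On $\mathcal S$ we have $t\ge-1$, so $1+T_{2m+1}(t)\ge0$. By (2), $T_{2m+1}(2/\lambda-1)\le\cosh2a$. Hence $1/\lambda\le\cosh^2(a/(2m+1))$, which says that $\lambda\ge1-\eta$.

Now scale $u$ so that $u_k=1$. On $\mathcal S$,

$$1-(1+\beta)(1-\theta_k)\le u\le1-(1-\beta)(1-\theta_k).$$

The left inequality at $\mu(\theta_k)$ gives the first claim. The right inequality at $\mu(u)$, where $u(\mu(u))=\lambda(u)$, gives the second. $\square$

**Lemma S3 (Purity test).** *If $u$ passes (4), then it is $2^{-1/(2s)}$-dominated by some $k$, and $\theta_k(\mu(u))\ge2/3$. Conversely, every $\frac12$-dominated $u$ passes.*

*Proof.* Suppose that $u$ passes, and let $k$ maximize $u_k$. Then $u_k\ge\lambda(u)>0$, and we scale so that $u_k=1$. For $l\ne k$ and $h$ in the span of $\theta_k$ and $\theta_l$, (S3) gives

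$$L(u^{2s}h^2)\ge\epsilon_kh_k^2+\epsilon_lu_l^{2s}h_l^2\ge\gamma\min(1,u_l^{2s})\,L(h^2).$$

This span has dimension two, so $\gamma\min(1,u_l^{2s})\le\lambda_2(u)\le\gamma/2$. Thus $|u_l|\le\beta:=2^{-1/(2s)}$. Moreover,

$$\frac{1+\beta}{1-\beta}=\coth\frac{\log2}{4s}\le1+\frac{4s}{\log2}\le7s.$$

Lemma S2 and (S2) now give $1-\theta_k(\mu(u))\le1/3$.

Conversely, let $u$ be $\frac12$-dominated by $k$, with $u_k=1$, and put $t=1-\theta_k$. On $\mathcal S$ we have $|u|\le1-t/2$, so $u^{2s}\le e^{-st}$. If $h_k=0$, Cauchy–Schwarz gives $h^2\le t\sum_l\theta_lh_l^2$. Using $te^{-st}\le1/(es)$, (S3) and $s\ge\gamma^{-2}$, we obtain

$$L(u^{2s}h^2)\le\frac1{es}\sum_l\pi_lh_l^2\le\frac\gamma e\,L(h^2).$$

This holds on a subspace of codimension one, so $\lambda_2(u)\le\gamma/e$. By Lemma S2 and (S2), $\lambda(u)>0$ and $\lambda(u)^{2s}\ge1-3s\eta\ge6/7$. Since $1/e<3/7$, the test is passed. $\square$

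The next observation prevents errors from accumulating. Let $J$ be a proper subset of the types. Suppose that $\hat c_j\in\mathcal S$ and $\theta_j(\hat c_j)\ge1-\xi$ for $j\in J$, where $\xi\le1/3$. If $u$ vanishes at these points, then $\sum_l\theta_l(\hat c_j)u_l=0$, so $|u_j|\le\frac\xi{1-\xi}\max_l|u_l|$. For $u\ne0$, the maximum is therefore attained outside $J$, and

$$\max_{j\in J}|u_j|\le\frac\xi{1-\xi}\max_{l\notin J}|u_l|. \tag{S4}$$

**Lemma S4 (A new type).** *Give Algorithm 1 such points, with $\xi=1/3$. Step 2 makes at most $9K\log(1/\epsilon)$ updates. Each draw in step 3 is accepted with probability at least $\frac12(4K)^{-18/\gamma}$, and any accepted $u$ is dominated by a type outside $J$.*

*Proof.* Let $V$ be the space of affine functions vanishing at the given points. Its dimension is at least $K-|J|$. By (S4), the map $u\mapsto(u_l)_{l\notin J}$ is injective on $V$. It is therefore an isomorphism, and $r=K-|J|$.

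Neither $q$ nor the law of $u$ depends on the choice of basis. For the analysis, index the basis by $l\notin J$ and choose it so that $y(c_l)=e_l$. Applying (S4) to all signed sums of the basis functions gives $\|y(c_j)\|_1\le1/2$ for $j\in J$. So $\|y\|_1\le1$ throughout $\mathcal S$.

The matrix $D$ is always an average of matrices $yy^T$. Hence $\operatorname{tr}D\le1$ and $\det D\le1$. Initially $D\succeq\epsilon I$. With $\alpha=1/(4r)$, each update multiplies $\det D$ by at least

$$(1-\alpha)^r\big(1+\alpha L(qh^2)\big)\ge\tfrac34\cdot\tfrac32=\tfrac98.$$

This bounds the number of updates.

At termination, $L(q\theta_l^2)\le2rL(\theta_l^2)$ for every $l$. By (2),

$$(D^{-1})_{ll}=q(c_l)\le2r/\gamma\qquad(l\notin J).$$

Put $b^2=(4r/\gamma)\log(4K)$ and $Q=[-b,b]^r$. A union bound gives $\mathbb P(z\in Q)\ge1/2$. Since $\operatorname{tr}D\le1$, some $k\notin J$ has $D_{kk}\le1/r$. Let $v=3be_k$. By the Gaussian density formula and the symmetry of $Q$,

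$$\mathbb P(z\in v+Q)=e^{-v^TDv/2}\,\mathbb E\big[1_Q(z)\cosh(v^TDz)\big]\ge\tfrac12(4K)^{-18/\gamma}.$$

On this event, $u_k\ge2b$ and $|u_l|\le b$ for the other $l\notin J$. By (S4), $u$ is $\frac12$-dominated by $k$, so Lemma S3 shows that it passes.

Finally, any accepted $u$ is dominated by some type, and (S4) places that type outside $J$. $\square$

**Theorem S1 (Exact moments).** *Algorithm 2 takes expected time $K^{O(N)}\log(1/\epsilon)$. Up to relabeling, it returns points $\hat c_k\in\mathcal S$ with $1-\theta_k(\hat c_k)\le\eta+7\eta^2$.*

*Proof.* By Lemmas S3 and S4 and induction, step 1 returns one point for each type, with $1-\theta_k(\hat c_k)\le1/3$.

Suppose that all these errors are at most $\xi\le1/3$. Apply (S4) to $u=u^{(k)}$, with $J$ the set of all types other than $k$. It gives $|u_j|\le\beta|u_k|$ for $j\ne k$, where $\beta=\xi/(1-\xi)\le1/2$. Also $u_k>0$, because otherwise $u(\hat c_k)\le-\frac23|u_k|+\frac16|u_k|\le0$. By Lemma S2, the new errors are at most $\eta/(1-2\xi)$.

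The two rounds of step 2 therefore give errors $3\eta$ and then $\eta/(1-6\eta)$. By (S2), the latter is at most $\eta+7\eta^2$.

All polynomials used have degree at most $N$, and all eigenvalue problems have dimension at most $K^N$. Since $1/\gamma\le N$, the expected number of draws is $K^{O(N)}$. $\square$

### S2.3 BROTH with estimated moments

We show that a slight modification of the estimated moments gives the exact moments of another admissible model. Theorem S1 then applies without a perturbation analysis of the algorithm.

*Proof of Theorem 2.* Let $M_j=\mathbb Ex^{\otimes j}$, and let $\hat M_j$ be the symmetrized average of $e_{g_1}\otimes\cdots\otimes e_{g_j}$ over the cells. Then $\mathbb E\|\hat M_j-M_j\|_F^2\le1/n$. With probability at least $0.95$,

$$\max_{j\le N}\|\hat M_j-M_j\|_F\le\tau:=\sqrt{20N/n}. \tag{S5}$$

We work on this event. Put $s_0=1/(\kappa\sqrt p)$, so that $\sigma_{\min}(C)\ge s_0$. Every smallness condition on $\tau$ below follows from the assumed sample size when $c$ is large enough.

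**Projection.** The covariance $\Sigma$ of $x$ has range $E_0=\{Cv:\sum_kv_k=0\}$. The pure cells give $\operatorname{Cov}(\theta)\succeq\epsilon(I-\mathbf 1\mathbf 1^T/K)$, so the nonzero eigenvalues of $\Sigma$ are at least $\epsilon s_0^2$.

The estimate $\hat\Sigma=\hat M_2-\hat M_1\hat M_1^T$ is within $4\tau$ of $\Sigma$ in operator norm. Let $U$ hold its top $K-1$ eigenvectors, and $U_\perp$ the rest. By Weyl's inequality, the remaining eigenvalues are at most $4\tau$ in absolute value, so $\|U_\perp^T\Sigma\|_{\rm op}\le8\tau$. Consequently,

$$\|(I-UU^T)w\|_2\le\omega\|w\|_2\quad(w\in E_0),\qquad\omega=8\tau/(\epsilon s_0^2).$$

For $\omega\le1/2$, the points $U^Tc_k$ span a full-dimensional simplex $\mathcal S'$. Since all $\pi_k\ge\epsilon$, it contains the ball of radius $\epsilon s_0/2$ about $U^TM_1$. For $\tau\le\epsilon s_0/4$, it therefore contains the cube $Q$ centered at $U^T\hat M_1$ with half-side $r_0=\epsilon s_0/(4\sqrt K)$.

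Now let $L$ and $\hat L$ denote the true and estimated moment functionals of $U^Tx$. By (S5), they differ by at most $\tau$ on each monomial of degree at most $N$, and they agree on constants.

**Correction.** Let $\Omega$ denote expectation under the product arcsine law on $Q$. Its orthonormal polynomials $P_i$ of degree at most $N$ are normalized products of rescaled Chebyshev polynomials. There are at most $K^N$ of them, and each is bounded by $2^{N/2}$ on $Q$.

The absolute coefficients of $T_j$ sum to at most $(1+\sqrt2)^j$, and the center of $Q$ has coordinates at most $2$ in absolute value. So the absolute coefficients of $P_i$ sum to at most $2^{N/2}(8/r_0)^N$. Define

$$\psi=\sum_i(\hat L-L)(P_i)\,P_i.$$

Then $(\hat L-L)(f)=\Omega(\psi f)$ for $\deg f\le N$, and $|\psi|\le(16K/r_0)^N\tau\le\zeta:=\epsilon\delta$ on $Q$.

We run Algorithm 2 on the computable functional

$$\tilde L(f)=\frac{\hat L(f)+\zeta\,\Omega(f)}{1+\zeta}=\frac{L(f)+\Omega\big((\zeta+\psi)f\big)}{1+\zeta}.$$

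The last expression is expectation under a probability law on $\mathcal S'$. Its pure proportions are at least $\epsilon/2$, and its pure shares are at least

$$\frac{\epsilon_k}{\pi_k+\zeta}\ge\frac{\epsilon_k}{(1+\delta)\pi_k}\ge\gamma.$$

By Theorem S1, the output points are $\tilde c_k=U^TCv_k$, where $v_k$ is a membership vector whose $k$th entry is at least $1-\eta-7\eta^2$. We stop the algorithm at twenty times the bound on its expected running time, which adds at most $0.05$ to the failure probability.

**Lifting.** Return $\hat c_k=\hat M_1+U(\tilde c_k-U^T\hat M_1)$. Then

$$\hat c_k-Cv_k=(I-UU^T)(\hat M_1-Cv_k).$$

Since $M_1-Cv_k\in E_0$ has norm at most $2$, this vector has Euclidean norm at most $\tau+2\omega\le\delta/\sqrt p$. Also $\frac12\|Cv_k-c_k\|_1\le\eta+7\eta^2$. This proves the error bound. Forming the moments and running the algorithm take $n\,p^{O(N)}$ operations. $\square$

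*Proof of Corollary 1.* Let $\xi'$ be an independent standard Gaussian vector, and define the Hermite tensor $H_j(X)=\mathbb E_{\xi'}(X+\mathrm i\sigma\xi')^{\otimes j}$. The law of $\xi+\mathrm i\xi'$ is invariant under multiplication by unit complex numbers, so $\mathbb E[H_j(X)\mid x]=x^{\otimes j}$. By Jensen's inequality,

$$\mathbb E\|H_j(X)\|_F^2\le\mathbb E\|x+\sigma(\xi+\mathrm i\xi')\|_2^{2j}\le\big(pN(1+\sigma)\big)^{O(N)}\qquad(j\le N).$$

Take $\hat M_j$ to be the average of the $H_j(X_i)$. Then (S5) holds with $\tau^2$ multiplied by this factor. The rest of the preceding proof uses only $\|c_k\|_2\le1$ and $\sigma_{\min}(C)\ge s_0$, except for its last step. That step becomes $\|Cv_k-c_k\|_2\le2(\eta+7\eta^2)$. $\square$

### S2.4 The minimax rate

*Proof of Theorem 3(a).* We estimate the support function $H(u)=\max_ku^Tc_k$ for $u\in[0,1]^p$. The result is trivial for $N<18$, and the sample size condition lets us assume $\log n\ge18$. Put

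$$m=\Big\lfloor\frac{\min(N,\log n)}{18}\Big\rfloor,\quad b=\Big\lfloor\frac{N-2}{2m}\Big\rfloor\ge\frac N{4m},\quad\alpha=\sqrt{\frac mN},\quad\Delta=\frac4{\sqrt{\gamma N}\,m^{3/2}}.$$

It suffices to achieve error $16\kappa\Delta$, so assume $16\kappa\Delta<1$.

Let $t$ and the entries of $u$ range over $\Delta\mathbb Z\cap[0,1]$. Let the entries of $h\in\mathbb R^p$ range over $(\epsilon/8)\mathbb Z\cap[-\kappa,\kappa]$. Define

$$z(x)=\big(1+\alpha(u^Tx-t)\big)^b,\qquad\phi=T_m(2z-1)^2,\qquad\Psi(u,t,h)=L\big((h^Tx)^2(\phi-1)\big).$$

**Separation.** If $t\ge H(u)$, then $0\le z\le1$ on $\mathcal S$, so $\Psi\le0$ for every $h$.

Suppose instead that $t\le H(u)-\Delta$, and let $k$ attain $H(u)$. Then $z(c_k)\ge1+b\alpha\Delta$. Since $T_m(1+y)\ge1+m^2y$ for $y\ge0$,

$$\phi(c_k)\ge(2m^2b\alpha\Delta)^2\ge4/\gamma.$$

On the column space of $C$, the linear function $\theta_k$ has norm at most $\kappa$ with respect to $\ell_1$. By Hahn–Banach and rounding, some grid vector $h$ satisfies $|h^Tx-\theta_k|\le\epsilon/8$ on $\mathcal S$. For this $h$, we have $(h^Tc_k)^2\ge3/4$ and $L((h^Tx)^2)\le2\pi_k$. Therefore

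$$\Psi(u,t,h)\ge3\epsilon_k/\gamma-2\pi_k\ge\pi_k\ge\epsilon.$$

**Estimation.** Expand $\phi-1=\sum_{j=0}^{2m}\beta_jz^j$. The coefficients of $T_m(2z-1)$ alternate in sign, so $\sum|\beta_j|\le T_m(3)^2+1\le37^m$. Since $2mb\le N-2$, an unbiased estimate of $\Psi$ from one cell is

$$Y=h_{g_{N-1}}h_{g_N}\sum_{j=0}^{2m}\beta_j\prod_{i=1}^{jb}\big(1+\alpha(u_{g_i}-t)\big).$$

Suppose $t\ge H(u)-2\Delta$. Given $x$, each factor in the product has second moment at most $1+4\alpha\Delta+\alpha^2$. Moreover, $N(4\alpha\Delta+\alpha^2)\le16/\sqrt\gamma+m$. By Minkowski's inequality,

$$\mathbb EY^2\le\kappa^4e^{16/\sqrt\gamma}e^{9m}\le\kappa^4e^{16/\sqrt\gamma}\sqrt n.$$

Split the cells into $B$ equal blocks, discarding any remainder, and estimate $\Psi$ by the median of the block means. If the block size is at least $36\,\mathbb EY^2/\epsilon^2$, Chebyshev's and Hoeffding's inequalities give error at most $\epsilon/3$, except with probability $e^{-B/8}$.

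Since $1/\Delta\le N^2$, the logarithm of the number of triples $(u,t,h)$ is $O(p\log(N\kappa/\epsilon))$. Take $B$ to be a large constant times this bound. The assumed sample size then ensures that, with probability at least $0.9$, all triples with $t\ge H(u)-2\Delta$ are estimated to within $\epsilon/3$.

Let $\hat H(u)$ be the largest $t$ for which some estimate of $\Psi(u,t,h)$ exceeds $\epsilon/2$, or zero if there is none. On the event above,

$$H(u)-2\Delta\le\hat H(u)\le H(u)$$

for every grid vector $u$.

**Recovery.** Choose any $K$ probability vectors $\hat c_j$ whose support function lies between $\hat H$ and $\hat H+2\Delta$ on the grid. The true profiles qualify. Support functions of probability vectors are 1-Lipschitz in the supremum norm, so the true and fitted support functions differ by at most $4\Delta$ on $[0,1]^p$. By the minimax theorem, the two convex hulls are within Hausdorff distance $4\Delta$ in total variation.

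Choose membership vectors $v_j$ with $Cv_j$ within $4\Delta$ of $\hat c_j$. Each $c_k$ is within $8\Delta$ of $Cv$ for some $v$ in the convex hull of the $v_j$. By the definition of $\kappa$, the $k$th entry of $v$ is at least $1-8\kappa\Delta$. The same therefore holds for some $v_j$. Since $8\kappa\Delta<1/2$, different types receive different indices $j$. The error is at most $4\Delta+8\kappa\Delta\le16\kappa\Delta$. $\square$

*Proof of Theorem 3(b).* Put $m=\min(N,\lceil\log n\rceil)$, $\beta=\frac1{10}\sqrt{m/N}$, and

$$c(\xi)=(\tfrac12+\xi)e_1+(\tfrac12-\xi)e_2.$$

Take two segment models with $c_k=c_k'=e_k$ for $k\ge2$, and with $c_1=c(0)$ and $c_1'=c(\gamma\beta\nu_m)$. On the segment, draw $c(\xi)$ with $\xi=\gamma\beta(t-1)$, where $t\sim F$ or $t\sim F'$ as in Lemma S1.

Since $\nu_m\le\nu_1<1/\gamma$, we have $|\xi|\le\beta\le1/10$. Both profile matrices have condition number at most $3$, so both models belong to the class. Their distance is

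$$\operatorname{err}(C',C)=\gamma\beta\nu_m\ge\frac{\gamma a^2}{10\sqrt N\,m^{3/2}}.$$

Encode the reads of a cell on the segment by signs $\varsigma_i$. Relative to uniform signs, their density given $\xi$ is

$$\prod_{i=1}^N(1+2\xi\varsigma_i)=\sum_{S}(2\xi)^{|S|}\prod_{i\in S}\varsigma_i.$$

The first $m$ moments of $\xi$ agree in the two models. By Cauchy–Schwarz and Parseval's identity, the two laws $P,P'$ of these reads satisfy

$$\|P-P'\|_1^2\le4\sum_{j=m+1}^N\binom Nj(2\beta)^{2j}\le4\sum_{j>m}(e/25)^j\le e^{-2m}.$$

If $m=N$, the first sum is empty. Otherwise $e^{-m}\le1/n$. All other cells have the same law in both models, so the laws of the full samples are within total variation distance $1/2$.

An estimator cannot be strictly within half of $\operatorname{err}(C',C)$ of both matrices. Under one of the two models it therefore has at least that error with probability at least $1/4$. Since $m\le2\min(N,\log n)$, the claim follows. $\square$
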